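\documentclass[a4paper,10pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Pall}{\cP_{\mathrm{all}}}
\newcommand{\Pac}{\cP_{\mathrm{ac}}}
\newcommand{\Pint}{\cP_{\mathrm{int}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{model}{Model}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{Multiscale depth segmentation:\\ multivariate quantiles under independence alone}
\author{Claude}
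\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the Tukey region of depth $\beta$ of a sequence of random vectors in $\R^d$, $d\ge2$, can be segmented with finite-sample control of false positives, if the vectors are independent but their laws may differ at every index.
With no condition on the laws, this is possible if and only if $\beta<1/(2d)$.
For laws with densities the threshold is $1/(d+1)$, and if the regions have interior points, every $\beta<1/2$ is possible.
The positive results are attained by a multiscale procedure calibrated with binomial tails.
For fixed $\beta$, it detects a change of size $\Xi$ that lasts for $\ell$ out of $n$ observations once $\ell\,\Xi^2$ exceeds a multiple of $d+\log(n/\ell)$.
We prove matching lower bounds for $\beta\le1/3$, with the exact constant for small changes when $d=o(\log(n/\ell))$.
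The linear dependence on $d$ is caused by the error control itself. It remains when both laws and the location of the change are known, although locations can be estimated at a rate that is free of $d$ and $n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A recurring task with serial data is to decide where one feature of the distribution changes while all other features are free to vary.
For a quantile of independent scalar observations, \citet{jula2022} do this by multiscale quantile segmentation (MQS).
They replace each observation by the indicator that it lies below a candidate quantile.
At the true quantile function these indicators are i.i.d.\ Bernoulli, however different the laws of the observations are, and this gives finite-sample control of the number of segments.
The transformation has no direct analogue for vectors.
In their discussion, the authors suggest looking for changes in depth curves instead, and they leave this problem open.
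The present paper determines when it can be solved and how many observations a solution needs.

Throughout, $d\ge2$ and $0<\beta<1/2$. Halfspaces are closed, and $C$ denotes absolute constants that may change from line to line.
The halfspace depth \citep{tukey1975} and the depth region of a law $P$ on $\R^d$ are
\[
D(x,P)=\inf\{P(H): H\text{ a halfspace},\ x\in H\},\qquad K_\beta(P)=\{x: D(x,P)\ge\beta\}.
\]
The region is compact and convex, possibly empty, and affine equivariant.
Its boundary is a standard multivariate quantile contour \citep{hallin2010,kong2012}. It describes location, spread and shape without any moment condition.

\begin{model}[\textsc{Depth segment regression}]\label{mod:dsr}
Let $\cP$ be a class of laws on $\R^d$.
The data $Z_1,\dots,Z_n$ are independent with unknown laws $P_1,\dots,P_n\in\cP$, and the target is the sequence $\vartheta_i=K_\beta(P_i)$.
Its change-points $\tau_1<\dots<\tau_{S-1}$ are the indices $\tau$ with $\vartheta_\tau\ne\vartheta_{\tau+1}$. They divide $\{1,\dots,n\}$ into $S$ segments.
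\end{model}

Within a segment the laws need not be equal or close to each other.
We consider the class $\Pall$ of all laws, the class $\Pac$ of laws with a Lebesgue density, and the class $\Pint$ of all laws, discrete ones included, for which $K_\beta(P)$ has an interior point.

A \emph{procedure} is a possibly randomized rule that reports a family $\cR$ of intervals of indices.
It is \emph{honest} over $\cP$ at level $\alpha\in(0,1)$ if
\begin{equation}\label{eq:honest}
\Pp(\vartheta\text{ is constant on some }R\in\cR)\le\alpha\qquad\text{for all }P_1,\dots,P_n\in\cP.
\end{equation}
To estimate $S$, go through $\cR$ by increasing length and retain each interval that is disjoint from those retained before. Let $\hat S$ be the number of retained intervals plus one.
Then \eqref{eq:honest} implies $\Pp(\hat S>S)\le\alpha$, which is the basic guarantee of MQS.
Conversely, any estimator with this guarantee yields an honest procedure, which reports $\{1,\dots,n\}$ when the estimate exceeds one.

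\begin{definition}
The class $\cP$ is \emph{segmentable} at depth $\beta$ if for every $\alpha$ there are honest procedures with $\liminf_n\Pp(\hat S=S)\ge1-\alpha$ in the following case. The data consist of a fixed number of i.i.d.\ stretches with lengths proportional to $n$, drawn from fixed laws in $\cP$ with strictly positive densities, and neighbouring stretches have different regions.
\end{definition}

The difficulty is that depth is concave in $P$.
Pooling different laws can create depth that none of them has, and this can imitate a change.

\begin{example}\label{ex:cross}
Let $\beta\ge1/(2d)$ and $\epsilon\in(0,1)$. Draw independent $Y_{ij}\sim\cN(0,\sigma_i^2I_d)$ and put
\[
P_i=\epsilon\,\delta_0+\frac{1-\epsilon}{2d}\sum_{j=1}^d\big(\delta_{Y_{ij}}+\delta_{-Y_{ij}}\big).
\]
The origin has depth at least $1/2$.
In the basis $Y_{i1},\dots,Y_{id}$, a point $x\neq0$ has a coordinate $x_j\ne0$, and the halfspace $\{z:z_j/x_j\ge1\}$ has mass at most $(1-\epsilon)/(2d)<\beta$.
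Hence $\vartheta_i=\{0\}$ for all $i$, and $S=1$.
After averaging over the $Y_{ij}$, however, the data are within total variation distance $n\epsilon$ of independent $\cN(0,\sigma_i^2I_d)$ vectors.
Let $\epsilon\to0$. A procedure that is honest over $\Pall$ thus has $\Pp(\cR\ne\emptyset)\le\alpha$ for such Gaussian data, whatever the $\sigma_i$ are.
\end{example}

We introduce a procedure called \emph{multiscale depth segmentation} (MDS). A variant, MDS$^+$, adds a safeguard against regions without interior. Both are defined in Section~\ref{subsec:proc} and depend on $\alpha$ and on an integer $k\ge2$.

\subsection{Main results: Theory}

The first theorem answers the question of existence.

\begin{theorem}[Segmentability]\label{theo:exist}\
\begin{enumerate}[(a)]
\item $\Pall$ is segmentable if and only if $\beta<1/(2d)$.
\item $\Pac$ is segmentable if and only if $\beta<1/(d+1)$.
\item $\Pint$ is segmentable for every $\beta$.
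\end{enumerate}
The positive statements are attained by MDS$^+$ in (a) and by MDS in (b) and (c).
In the negative cases, an honest procedure reports a change from $\cN(0,I_d)$ to $\cN(0,\sigma^2I_d)$ with probability at most $\alpha$, for all $n$ and $\sigma$.
If $\beta>1/(d+1)$, a procedure that is honest over $\Pac$ has $\Pp(\cR\ne\emptyset)\le\alpha$ for \emph{all} $P_1,\dots,P_n\in\Pac$.
\end{theorem}

To measure a change we use a multivariate counterpart of the quantile jump of \citet{jula2022}.

\begin{definition}\label{def:jump}
Let $\Xi>0$ and $\ell\le\tau\le n-\ell$. The index $\tau$ is an \emph{$(\ell,\Xi)$-jump} if there are a halfspace $H$ and a point $x\in H$ such that $D(x,P_i)\ge\beta+\Xi$ for all $i$ in one of the intervals $(\tau-\ell,\tau]$ and $(\tau,\tau+\ell]$, and $P_i(H)\le\beta-\Xi$ for all $i$ in the other.
It is \emph{detected} if $\{\tau,\tau+1\}\subseteq R\subseteq(\tau-\ell,\tau+\ell]$ for some $R\in\cR$.
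\end{definition}

This notion is affine invariant, and necessarily $\Xi\le\beta$.
Under a lower bound on the marginal densities, a relative change $\delta$ of the contour gives $\Xi$ of order $\delta$, even if the laws vary within segments; see Lemma~\ref{lem:geom}.

\begin{theorem}[Detection]\label{theo:detect}
Let $\tau$ be an $(\ell,\Xi)$-jump in Model~\ref{mod:dsr}.
\begin{enumerate}[(a)]
\item There is an absolute constant $C_0$ such that, for $\eta\in(0,1)$, MDS with $k=2$ detects $\tau$ with probability at least $1-\eta$ if
\begin{equation}\label{eq:rate}
\ell\,\Xi^2\ge C_0\,\beta\Big(d\log\frac1\beta+\log\frac{n}{\ell\alpha\eta}\Big).
\end{equation}
\item Fix $\alpha$ and $k$. Let $n/\ell\to\infty$, $\Xi=o(\beta)$ and $d\log(1/\beta)=o(\log(n/\ell))$. Then MDS detects $\tau$ with probability tending to one if
\begin{equation}\label{eq:sharp}
\liminf\frac{\ell\,\Xi^2}{2\beta(1-\beta)\log(n/\ell)}>\frac{(k+1)(k+2)}{k(k-1)}.
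\end{equation}
\end{enumerate}
Both statements hold for MDS$^+$ if $\beta\le1/(2d+1)$ and the $P_i$ have densities.
\end{theorem}

\begin{theorem}[Lower bounds]\label{theo:lower}
Consider any procedure that is honest over $\Pint$. In (a) and (b) let $\beta\le1/3$ and $0<\Xi\le\beta/5$.
\begin{enumerate}[(a)]
\item Let $n\ge2\ell$. There are laws $P_i\in\Pint\cap\Pac$ with an $(\ell,\Xi)$-jump for which the following holds.
If $\ell\,\Xi^2\le(\beta/4)\log(n/\ell)$, then $\Pp(\cR\ne\emptyset)\le\alpha+C(\ell/n)^{1/4}$.
If $n/\ell\to\infty$, $\Xi=o(\beta)$ and the ratio on the left of \eqref{eq:sharp} has limit superior below $1$, then $\Pp(\cR\ne\emptyset)\le\alpha+o(1)$.
\end{enumerate}
Now let the data be i.i.d.\ $P$ up to $\tau$ and i.i.d.\ $Q$ afterwards. For $\ell\le\min(\tau,n-\tau)$, let $\pi_\ell$ be the probability that some $R\in\cR$ is contained in $(\tau-\ell,\tau+\ell]$.
\begin{enumerate}[(a),start=2]
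\item There are spherically symmetric laws $P,Q$ with positive densities, depending only on $d,\beta,\Xi$, such that for all such $\ell$ the index $\tau$ is an $(\ell,\Xi)$-jump and
\[
\pi_\ell\le\alpha+C\sqrt{\ell\,\Xi^2/(\beta d)}.
\]
\item For every $\beta$ and $\sigma$, the laws $P=\cN(0,I_d)$ and $Q=\cN(0,\sigma^2I_d)$ satisfy $\pi_\ell\le\alpha+C_\beta\sqrt{\ell/d}$, where $C_\beta$ depends only on $\beta$.
\end{enumerate}
\end{theorem}

For fixed $\beta\le1/3$, the detection boundary is therefore $\ell\,\Xi^2\asymp d+\log(n/\ell)$.
Uniformly in $\beta$, the bounds differ only by the factor $\log(1/\beta)$ that multiplies $d$.
The right side of \eqref{eq:sharp} tends to $1$ as $k\to\infty$. So in the regime of Theorem~\ref{theo:detect}(b) the exact boundary is
\[
\ell\,\Xi^2=2\beta(1-\beta)\log(n/\ell),
\]
and the dimension does not enter.

In Theorem~\ref{theo:lower}(b) and (c) the procedure may be designed with full knowledge of $P$, $Q$ and $\tau$.
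For $\sigma=2$ and large $d$, the norm of a single observation tells the two Gaussian laws apart. Yet order $d$ observations are needed to certify that their depth regions differ.
Estimation does not pay this price: for i.i.d.\ segments, Theorem~\ref{theo:cons} locates the detectable changes to within $C\beta\,\Xi^{-2}\log(S/\eta)$ indices.

\subsection{Related work}

MQS builds on the parametric multiscale method of \citet{frick2014}.
Later methods with finite-sample guarantees for quantiles under heterogeneous noise are due to \citet{fryzlewicz2024} and \citet{liu2024}. Both treat scalar data.
The distribution-free methods of \citet{cui2025} and \citet{hore2026} apply to vectors. They assume exchangeability within segments, so they respond to changes of any kind.
Depth has been used to rank observations in change-point tests \citep{chenouri2020,ramsay2020}, again under a null hypothesis of identical laws.
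Estimation of a depth region from an i.i.d.\ sample is studied by \citet{brunel2019}.
Applying MQS to all projections would address a different problem, because laws with the same depth regions can have different directional quantiles \citep{nagy2021}.
We know of no earlier procedure with the guarantee \eqref{eq:honest} for depth regions in dimension $d\ge2$.

Several ingredients are taken from elsewhere.
For a single law, the existence of supporting halfspaces of $K_\beta(P)$ whose interior has mass at most $\beta$ is part of the ray basis theorem of \citet[Theorem~5]{laketa2022}.
Lemma~\ref{lem:pool} uses their limiting argument and adds that the halfspace can be chosen from the region alone.
The cross in Example~\ref{ex:cross} is the extremal configuration in Steinitz's theorem on positive spanning sets.
Sparse windows with weighted Bonferroni levels, and the counting of disjoint significant intervals, follow \citet{walther2022} and \citet{jang2024}. The latter obtain exact constants for a Gaussian mean.
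Our local tests are intersection--union tests \citep{berger1982} combined with data splitting \citep{cox1975}, and the local refinement of detected changes is in the spirit of \citet{verzelen2023}.
The impossibility proofs are mixture arguments in the tradition of \citet{bahadur1956}. The mixture over locations in Theorem~\ref{theo:lower}(a) is standard \citep{dumbgen2001}.
The second moment calculation for (b) and (c) follows the hidden direction method of \citet{diakonikolas2017}, who found a linear cost in $d$ for mean testing under contamination.
Here the hidden perturbation must in addition make two depth regions coincide exactly.

\section{Theory}\label{sec:theory}

Section~\ref{subsec:proc} defines the procedure and Section~\ref{subsec:cons} gives its finite-sample guarantees. All proofs are in Appendix~\ref{sec:proofs}.
We begin with the two geometric facts behind the method. Write $h_K(u)=\max_{z\in K}\ip zu$.

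\begin{lemma}[Pooling]\label{lem:pool}
Let $K$ be compact and convex with non-empty interior, and let $x\notin K$.
There is a unit vector $u$ with $\ip xu>h_K(u)$ such that
\[
P\{z:\ip zu>h_K(u)\}\le\beta\qquad\text{for every law $P$ with }K_\beta(P)=K.
\]
Consequently, every mixture $\bar P$ of such laws satisfies $\{D(\cdot,\bar P)>\beta\}\subseteq K\subseteq\{D(\cdot,\bar P)\ge\beta\}$.
\end{lemma}

The effect in Example~\ref{ex:cross} thus requires a region without interior.
For small $\beta$, such a region leaves a visible trace in the data.

\begin{lemma}[Flat regions]\label{lem:flat}
If $\beta<1/(d+1)$, then $\Pac\subseteq\Pint$.
If $\beta<1/(2d)$, then every law $P$ satisfies $P(\aff K_\beta(P))\ge1-2d\beta$, where $\aff$ denotes the affine hull.
\end{lemma}

\subsection{Multiscale procedure}\label{subsec:proc}

Divide the indices into blocks $((b-1)k,bk]\subseteq(0,n]$.
In each block choose one \emph{training} index uniformly at random, independently of everything else. The other indices of the block are \emph{test} indices.

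For $w\in\{k,2k,4k,\dots\}$, the \emph{cells} of width $w$ are the intervals $((b-1)w,bw]\subseteq(0,n]$.
A \emph{window} is a union of $2M+1$ consecutive cells of the same width, where $k\le M\le2k$.
Each window is used in two orientations: $I$ is the union of its first $M$ cells and $J$ the union of its last $M$ cells, or conversely.
Both $I$ and $J$ contain $m=Mw(1-1/k)$ test indices.
Write $\hat P_I$, $\hat P_I^{\mathrm{tr}}$ and $\hat P_I^{\mathrm{te}}$ for the empirical laws of all, the training and the test observations in $I$.

For a halfspace $H$ and $x\in H$, define the \emph{margin}
\[
\Delta(x,H;P,Q)=\big(\min\{D(x,P)-\beta,\ \beta-Q(H)\}\big)_+ .
\]
The \emph{witness} $(\hat x,\hat H)$ of an oriented window is a maximizer of $\Delta(x,H;\hat P^{\mathrm{tr}}_I,\hat P^{\mathrm{tr}}_J)$, chosen as a measurable function of the training data.
Such a choice exists because the objective is semialgebraic and takes finitely many values.
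From the test data compute the counts
\[
A=m\,D(\hat x,\hat P^{\mathrm{te}}_I),\qquad B=m\,\hat P_J^{\mathrm{te}}(\hat H).
\]
MDS reports the window if, in at least one orientation,
\begin{equation}\label{eq:tests}
\Bin(m,\beta)\big([A,m]\big)\le\alpha_w\quad\text{and}\quad\Bin(m,\beta)\big([0,B]\big)\le\alpha_w,
\qquad\alpha_w=\frac{\alpha\,(w/n)^{1+1/k}}{4k(k+1)}.
\end{equation}
For $\beta<1/(2d)$, let $F$ be the largest number of test observations in $I$ that lie on one hyperplane. MDS$^+$ requires, in the same orientation, that also
\begin{equation}\label{eq:guard}
\Bin(m,1-2d\beta)\big([0,F]\big)\le\alpha_w .
\end{equation}
The critical values in \eqref{eq:tests} do not depend on $d$, and no simulation is needed.

Finally we define point estimates. The $\hat S-1$ retained windows leave $\hat S$ gaps. Let $I_s$ be a longest dyadic interval $((b-1)2^j,b2^j]$ in the $s$-th gap; if a gap is empty, the estimates are arbitrary.
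The region on the $s$-th segment is estimated by $K_\beta(\hat P_{I_s})$.
To estimate $\tau_s$, maximize the margin of $\hat P_{I_s}$ and $\hat P_{I_{s+1}}$ over $(x,H)$ and over both orders of the two laws.
If $\hat P_{I_s}$ comes first in the optimal order, let $\hat\tau_s$ be a maximizer of
\begin{equation}\label{eq:cusum}
t\mapsto\sum_{\max I_s<i\le t}\big(\ind_H(Z_i)-\beta\big),\qquad\max I_s\le t<\min I_{s+1}.
\end{equation}
Otherwise let $\hat\tau_s$ be a minimizer.

\subsection{Consistency results and confidence statements}\label{subsec:cons}

\begin{theorem}[Overestimation error]\label{theo:over}
For all $n$ and $k$, MDS is honest over $\Pint$. If $\beta<1/(2d)$, then MDS$^+$ is honest over $\Pall$.
\end{theorem}

The reported windows are therefore simultaneous confidence intervals for change-points, with no condition on the size or spacing of the changes.

\begin{theorem}[Underestimation error]\label{theo:under}
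Let $\tau$ be an $(\ell,\Xi)$-jump with $\ell\ge k(k+1)$, and let $\eta\in(0,1)$. Put
\begin{gather*}
m_0=\frac{k-1}{k+2}\,\ell,\qquad\delta=\frac k\ell\Big(d\log\frac1\beta+\log\frac4\eta\Big),\qquad\epsilon=C\big(\sqrt{\beta\delta}+\delta\big),\\
L=\Big(1+\frac1k\Big)\log\frac{2(k+1)n}{\ell}+\log\frac{4k(k+1)}\alpha .
\end{gather*}
MDS detects $\tau$ with probability at least $1-\eta$ if
\begin{equation}\label{eq:finite}
m_0\,(\Xi-\epsilon)_+^2\ge\big(2\beta(1-\beta)+2\Xi/3\big)L .
\end{equation}
So does MDS$^+$ if, in addition, the $P_i$ have densities and $m_0(1-2d\beta)\ge2d+8L$.
\end{theorem}

In the next theorem, $n_s$ is the length of the $s$-th segment and $K^{(s)}$ is its region.

\begin{theorem}[Model selection and estimation rates]\label{theo:cons}
Consider Model~\ref{mod:dsr} with $\cP=\Pint$ and $S\ge2$.
Suppose that each $\tau_s$ is an $(\ell_s,\Xi_s)$-jump with $\min(n_s,n_{s+1})\ge5\ell_s$, and that $(\ell_s,\Xi_s)$ satisfies \eqref{eq:rate} with a sufficiently large absolute constant.
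Then MDS with $k=2$ has the following properties with probability at least $1-\alpha-\eta$, simultaneously for all $s$.
\begin{enumerate}[(a)]
\item $\hat S=S$, and the $s$-th retained window from the left contains $\tau_s$ and has length at most $2\ell_s$.
\item $K_{\beta+\epsilon_s}(\hat P_{I_s})\subseteq K^{(s)}\subseteq K_{\beta-\epsilon_s}(\hat P_{I_s})$, where $\epsilon_s^2=C\beta\,n_s^{-1}\big(d\log\frac1\beta+\log\frac{n}{n_s\eta}\big)$.
\item If the observations are i.i.d.\ within segments, then $|\hat\tau_s-\tau_s|\le C\beta\,\Xi_s^{-2}\log(S/\eta)$.
\end{enumerate}
\end{theorem}

The last result converts a change of the contour into a jump.

\begin{lemma}\label{lem:geom}
Suppose that $\vartheta$ equals $K$ on the $\ell$ indices on one side of $\tau$ and $K'$ on the $\ell$ indices on the other side.
Let both sets contain the centred ball of radius $r$ and lie in the centred ball of radius $r'$.
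Let each of the $2\ell$ laws give mass at least $c(b-a)$ to every slab $\{a<\ip zu<b\}$ with $|u|=1$ and $-r'\le a<b\le r'$.
If $K\not\subseteq(1+\delta)K'$ for some $\delta\in(0,1]$, then $\tau$ is an $(\ell,cr\delta/3)$-jump.
\end{lemma}

\section{Implementation}

There are at most $6n$ oriented windows, and each is treated separately.
This avoids the repeated intersection of multivariate confidence sets, which \citet{jula2022} identify as a computational obstacle.
The training margin can reach a value $v>0$ exactly when
$\{D(\cdot,\hat P_I^{\mathrm{tr}})\ge\beta+v\}$ is not contained in $\{D(\cdot,\hat P_J^{\mathrm{tr}})>\beta-v\}$.
Both sets are sample depth regions, so MDS runs in polynomial time for fixed $d$.
The proof of Theorem~\ref{theo:over} applies to any witness computed from the training data and to any lower bound on $A$.
Such approximations can only cost power.

\section{Discussion}

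Depth contours allow the distribution-free error control that MQS provides for scalar quantiles, in exactly the ranges given by Theorem~\ref{theo:exist}. Some questions remain.

\paragraph{Remaining gaps in the rates}
We do not know whether the term $d\log(1/\beta)$ in \eqref{eq:rate} is necessary when $d\to\infty$ and $\beta\to0$ together.
The null laws in the proof of Theorem~\ref{theo:lower}(b) and (c) have small atoms. These two bounds therefore cover $\Pint$ and $\Pall$, but not $\Pac$.

\paragraph{Computation and dependence}
Our bound on the running time is not polynomial in $d$, and we do not know whether the boundary can be attained efficiently in high dimension.
Serial dependence, the other extension raised by \citet{jula2022}, is not treated here.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary results}

\begin{proof}[Proof of Lemma \ref{lem:pool}]
The set $\{x+t(b-x):b\in\operatorname{int}K,\ 0<t<1\}$ is open and meets $\partial K$.
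The boundary points with a unique outer unit normal are dense in $\partial K$ \citep[Section~2.2]{schneider2014}.
Hence there is such a point $y=x+t(b-x)$, with normal $u$.
From $\ip{b-y}u<0$ we get $\ip xu>\ip yu=h_K(u)$.
This choice depends only on $K$ and $x$.

Let $K_\beta(P)=K$. Since $y_j=y+u/j\notin K$, there are unit vectors $u_j$ such that $H_j=\{\ip{z-y_j}{u_j}\ge0\}$ has mass below $\beta$.
Then $H_j$ misses $K$, so every limit point of $(u_j)$ is an outer normal of $K$ at $y$. By uniqueness, $u_j\to u$.
Every $z$ with $\ip{z-y}u>0$ thus lies in $H_j$ for large $j$, and Fatou's lemma gives the inequality.

For a mixture $\bar P$ it follows that $D(x,\bar P)\le\beta$ if $x\notin K$. A halfspace that meets $K$ has mass at least $\beta$ under every component, so $D(x,\bar P)\ge\beta$ if $x\in K$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
Let $V$ be an affine subspace of dimension $j\ge1$ with $P(V)\ge(j+1)\beta$. Let $\mu$ be the restriction of $P$ to $V$, not renormalized, and let $K_V$ be its region of depth $\beta$ within $V$.
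By the centerpoint theorem \citep{rado1946}, some point of $V$ has $\mu$-depth at least $\mu(V)/(j+1)$. So there is a point $x_0\in K_V$. Also $K_V\subseteq K_\beta(P)$.

\emph{Claim.} If $K_V$ has no interior point in $V$, there is an affine subspace $V'\subset V$ through $x_0$, of codimension $r\ge1$ in $V$, with $\mu(V\setminus V')\le(r+1)\beta$.

Let $U$ be the set of unit vectors $u$ parallel to $V$ with $\mu\{\ip{z-x_0}u>0\}\le\beta$. It is compact by Fatou's lemma.
Suppose that $0\notin\conv U$.
Then the vectors $v$ parallel to $V$ with $\ip vu<0$ for all $u\in U$ form a non-empty open set. Choose one that is not parallel to $\aff K_V$.
As $x_0+v/i\notin K_V$, there are halfspaces $\{\ip{z-x_0-v/i}{u_i}\ge0\}$ of $V$ with $|u_i|=1$ and mass below $\beta$.
They miss $x_0$, so $\ip v{u_i}>0$.
A limit point $u$ of $(u_i)$ lies in $U$ by Fatou's lemma and has $\ip vu\ge0$, a contradiction.

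Hence $0\in\conv U$. A representation with the fewest terms has the form $0=\sum_{i=0}^r\lambda_iu_i$ with $\lambda_i>0$ and affinely independent $u_i\in U$. These vectors span a space of dimension $r\ge1$.
Put $V'=\{z\in V:\ip{z-x_0}{u_i}=0\text{ for all }i\}$.
Each $z\in V\setminus V'$ has $\ip{z-x_0}{u_i}>0$ for some $i$. This proves the claim.

If $\beta<1/(d+1)$ and $K_\beta(P)$ has no interior, the claim with $V=\R^d$ gives a proper affine subspace of mass at least $1-(d+1)\beta>0$. So $P$ has no density.

Now let $\beta<1/(2d)$. Consider the affine subspaces $V$ that meet $K_\beta(P)$ and satisfy $P(V)\ge1-2(d-\dim V)\beta$. The space $\R^d$ is one of them. Take one of least dimension $j$.
If $j=0$, then $V\subseteq K_\beta(P)$.
If $j\ge1$, then $P(V)>2j\beta\ge(j+1)\beta$. Since $r+1\le2r$, the claim and minimality show that $K_V$ has an interior point in $V$.
In both cases $V\subseteq\aff K_\beta(P)$, and $P(V)\ge1-2d\beta$.
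\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:geom}]
Take $y\in K\setminus(1+\delta)K'$ and put $x=y/(1+\delta/2)$.
By convexity, $K$ contains the ball of radius $r\delta/3$ around $x$.
A halfspace with $x$ on its boundary therefore contains a parallel halfspace that meets $K$, together with a disjoint open slab of width $r\delta/3$.
So $D(x,P_i)\ge\beta+cr\delta/3$ on the side of $K$.

Apply Lemma~\ref{lem:pool} to $K'$ and $y/(1+\delta)$. The resulting $u$ satisfies
\[
\ip xu>\frac{1+\delta}{1+\delta/2}\,h_{K'}(u)\ge h_{K'}(u)+r\delta/3 .
\]
Hence $H=\{\ip{z-x}u\ge0\}$ has $P_i(H)\le\beta-cr\delta/3$ on the side of $K'$.
\end{proof}

We also need a standard bound for empirical processes. We include the proof because the observations are not identically distributed.
For a law $\bar P$ and a signed measure $\nu$, let
\[
\|\nu\|_{\bar P}=\sup_H\frac{|\nu(H)|}{\max\{1,\bar P(H)/(2\beta)\}} .
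\]

\begin{lemma}\label{lem:vc}
Let $\hat P$ be the empirical law of $m$ independent vectors with average law $\bar P$. Let $t>0$ and $\delta=(d\log(1/\beta)+t)/m$.
Then $\|\hat P-\bar P\|_{\bar P}\le C(\sqrt{\beta\delta}+\delta)$ with probability at least $1-e^{-t}$.
\end{lemma}

\begin{proof}
The norm is $Y=\sup_f|\hat Pf-\bar Pf|$, taken over the functions $f=\ind_H/\max\{1,\bar P(H)/(2\beta)\}$. Halfspaces with rational coefficients suffice.
We have $0\le f\le1$ and $\bar Pf^2\le\bar Pf\le2\beta$, hence $\hat Pf^2\le2\beta+Y$.
Halfspaces have VC dimension $d+1$, so the $L_2$ covering numbers of this class are at most $(C/\epsilon)^{Cd}$ under every law.
Symmetrization and Dudley's entropy bound \citep[Sections~2.2, 2.3 and 2.6]{vaart1996}, followed by Jensen's inequality, give
\[
\E Y\le C\sqrt{d\log(1/\beta)/m}\,\sqrt{2\beta+\E Y}.
\]
Thus $\E Y\le C(\sqrt{\beta\delta}+\delta)$.
By Talagrand's inequality for independent summands \citep{massart2000}, $Y\le2\E Y+C\sqrt{\beta t/m}+Ct/m$ with probability at least $1-e^{-t}$.
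\end{proof}

If $\|P'-\bar P\|_{\bar P}\le\epsilon$, then $\min\{P'(H),2\beta\}$ and $\min\{\bar P(H),2\beta\}$ differ by at most $\epsilon$ for every $H$.
The margin depends only on these truncated masses. Therefore
\begin{equation}\label{eq:lip}
|\Delta(x,H;P',Q')-\Delta(x,H;\bar P,\bar Q)|\le\max\big\{\|P'-\bar P\|_{\bar P},\ \|Q'-\bar Q\|_{\bar Q}\big\}.
\end{equation}

\subsection{Guarantees for the procedure}

\begin{proof}[Proof of Theorem \ref{theo:over}]
Fix an oriented window on which $\vartheta\equiv K$. Condition on the split and on the training data.
The witness is then fixed, and the test observations are independent with laws $P_i$. There are three cases.
\begin{itemize}
\item $\hat x\in K$. Then $P_i(\hat H)\ge\beta$ for all $i\in J$, so $B$ is stochastically at least $\Bin(m,\beta)$.
\item $\hat x\notin K$, and $K$ has an interior point. Lemma~\ref{lem:pool} gives one halfspace that contains $\hat x$ and has mass at most $\beta$ under every $P_i$, $i\in I$. The count $A$ is at most the number of test observations of $I$ in this halfspace. So $A$ is stochastically at most $\Bin(m,\beta)$.
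\item $\hat x\notin K$, and $K$ has no interior point. This concerns only MDS$^+$. Fix a hyperplane that contains $K$. By Lemma~\ref{lem:flat} it has mass at least $1-2d\beta$ under every $P_i$, $i\in I$. So $F$ is stochastically at least $\Bin(m,1-2d\beta)$.
\end{itemize}
In each case, one of the conditions in \eqref{eq:tests} and \eqref{eq:guard} has probability at most $\alpha_w$.
There are at most $2(k+1)n/w$ oriented windows with cell width $w$. Since $1-2^{-1/k}\ge1/(2k)$,
\[
\sum_{w}\frac{2(k+1)n}{w}\,\alpha_w=\frac\alpha{2k}\sum_w\Big(\frac wn\Big)^{1/k}\le\frac{\alpha}{2k(1-2^{-1/k})}\le\alpha .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:under}]
Choose the width $w$ with $(k+1)w\le\ell<2(k+1)w$, and put $M=\lfloor\ell/w\rfloor-1\in[k,2k]$.
Take the window of $2M+1$ cells whose middle cell contains $\tau$.
It lies in $(\tau-\ell,\tau+\ell]$, and its two outer parts are on different sides of $\tau$.
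We have $Mw\ge\ell M/(M+2)\ge\ell k/(k+2)$. Hence $m\ge m_0$, and each part has at least $\ell/(2k)$ training indices. Also $\log(1/\alpha_w)\le L$.

Orient the window so that $I$ is on the side where the point $x$ of Definition~\ref{def:jump} is deep.
Let $\bar P_I$ and $\bar P_J$ be the average laws on $I$ and $J$. Depth is concave in the law, so $\Delta(x,H;\bar P_I,\bar P_J)\ge\Xi$.

Without conditioning on the split, the training observations are independent, and each has the average law of its block.
Their average law on $I$ is therefore $\bar P_I$.
Apply Lemma~\ref{lem:vc} to $\hat P_I$, $\hat P_I^{\mathrm{tr}}$, $\hat P_J$ and $\hat P_J^{\mathrm{tr}}$ with $t=\log(4/\eta)$.
With probability at least $1-\eta$, all four are within $\epsilon/5$ of their average laws.
Since $\hat P^{\mathrm{te}}_I=(k\hat P_I-\hat P_I^{\mathrm{tr}})/(k-1)$, and likewise for $J$, the two test laws are then within $3\epsilon/5$.

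By \eqref{eq:lip}, the witness has margin at least $\Xi-\epsilon/5$ for the training laws. Its margin is then at least $\Xi-2\epsilon/5$ for the average laws and at least $v=\Xi-\epsilon>0$ for the test laws.
So $A\ge m(\beta+v)$ and $B\le m(\beta-v)$.
By Bernstein's inequality and \eqref{eq:finite}, both tails in \eqref{eq:tests} are at most
\[
\exp\Big(-\frac{mv^2}{2\beta(1-\beta)+2v/3}\Big)\le e^{-L}\le\alpha_w .
\]
If the laws have densities, then $F\le d$ almost surely. Put $p=1-2d\beta$. If $mp\ge2d+8L$, Chernoff's bound shows that the tail in \eqref{eq:guard} is at most $e^{-mp/8}\le\alpha_w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:detect}]
We apply Theorem~\ref{theo:under}.

(a) Condition \eqref{eq:rate} gives $\delta\le C\Xi^2/(C_0\beta)$ and $L\le C\ell\,\Xi^2/(C_0\beta)$.
Recall that $\Xi\le\beta$. For large $C_0$ we obtain $\ell\ge6$, $\epsilon\le\Xi/2$ and \eqref{eq:finite}.

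(b) Let $\eta\to0$ so slowly that $\log(1/\eta)=o(\log(n/\ell))$.
Then $\ell\to\infty$ and $\delta=o(\Xi^2/\beta)$, so $\epsilon=o(\Xi)$. Moreover, $L=(1+1/k+o(1))\log(n/\ell)$.
As $\Xi=o(\beta)$, condition \eqref{eq:sharp} implies \eqref{eq:finite} eventually.

If $\beta\le1/(2d+1)$, then $\ell(1-2d\beta)\ge\ell\beta=(\beta/\Xi)^2\,\ell\,\Xi^2/\beta$. This gives the additional condition for MDS$^+$ in both parts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:cons}]
(a) Apply Theorem~\ref{theo:detect}(a) to $\tau_s$ with failure probability $\eta\ell_s/(3n)$. This changes only the constant in \eqref{eq:rate}.
Together with Theorem~\ref{theo:over}, we find that with probability at least $1-\alpha-\eta/3$ every $\tau_s$ is detected and every reported window contains a change.

A window that detects $\tau_s$ is either retained or meets a retained window that is no longer.
So some retained window of length at most $2\ell_s$ lies in $(\tau_s-3\ell_s,\tau_s+3\ell_s]$, where $\tau_s$ is the only change.
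The retained windows are disjoint and each contains a change, so there are no others.

(b) On this event, the $s$-th gap lies in the $s$-th segment and has length at least $n_s/5$. Hence $|I_s|\ge n_s/20$.
Let $\mathcal D_s$ be the family of dyadic intervals in the segment that have length at least $n_s/20$. It is non-random and has at most $40$ members.
Apply Lemma~\ref{lem:vc} to each of them with $t=\log(120n/(n_s\eta))$.
By \eqref{eq:rate}, the corresponding $\delta$ is at most $\beta$.
Outside a further event of probability $\eta/3$ we get
\begin{equation}\label{eq:dyadic}
\|\hat P_I-\bar P_I\|_{\bar P_I}\le\epsilon_s/2\qquad\text{for all $s$ and }I\in\mathcal D_s .
\end{equation}
If the constant in \eqref{eq:rate} is large, then $\max(\epsilon_s,\epsilon_{s+1})\le\Xi_s/2\le\beta/2$.
By Lemma~\ref{lem:pool} and \eqref{eq:dyadic}, $D(\cdot,\hat P_I)$ is at least $\beta-\epsilon_s/2$ on $K^{(s)}$ and at most $\beta+\epsilon_s/2$ outside it.

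(c) Fix a pair in $\mathcal D_s\times\mathcal D_{s+1}$, and consider the estimate computed from this pair in place of $(I_s,I_{s+1})$.
Condition on the observations in the two intervals, and suppose that they satisfy \eqref{eq:dyadic}.
By \eqref{eq:lip}, the selected $(x,H)$ has true margin at least $\Xi_s/2$.
So $H$ has mass at least $\beta+\Xi_s/2$ on one segment and at most $\beta-\Xi_s/2$ on the other. The observations in \eqref{eq:cusum} are independent of $H$.

An error of at least $r$ requires that, for some $j\ge r$, the sum of the $j$ terms next to $\tau_s$ on one side vanishes or has the opposite sign to its mean.
By stochastic ordering, we may take the indicators to be i.i.d.\ with mean $p=\beta\pm\Xi_s/2$.
The maximal inequality for the exponential martingale bounds the probability of this event, on each side, by
\[
\exp\Big(-r\Big[\beta\log\frac\beta p+(1-\beta)\log\frac{1-\beta}{1-p}\Big]\Big)\le\exp\Big(-\frac{r\,\Xi_s^2}{12\beta}\Big).
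\]
Take $r=C\beta\,\Xi_s^{-2}\log(S/\eta)$ and sum over the at most $1600S$ pairs. The total is at most $\eta/3$.
\end{proof}

\subsection{Segmentability and lower bounds}

The following perturbation of a Gaussian law is used twice.
Let $2\le r\le d$, and let $v_0,\dots,v_r$ be the unit vertices of a centred regular simplex in $\R^r$.
Then $\ip{v_i}{v_j}=-1/r$ for $i\ne j$, and $\max_j\ip u{v_j}\ge1/r$ for every unit vector $u$.
Consider the disjoint cones $\{y\ne0:|y/|y|-v_j|<1/r\}$.
Every halfspace with $0$ on its boundary contains one of them. The halfspace $\{\ip y{v_j}\ge0\}$ contains the $j$-th cone and misses the others.

Let $1+g$ be the indicator of the union of the cones, normalized to have mean one under $\cN(0,I_r)$.
The function $g$ is invariant under the symmetries of the simplex, which fix no non-zero vector. It is therefore orthogonal to all affine functions in $L_2(\cN(0,I_r))$.
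For a $d\times r$ matrix $V$ with orthonormal columns and $t\in[0,1]$, define
\begin{equation}\label{eq:tilt}
G^\sigma_{V,t}(dz)=\big(1+t\,g(V^\top z)\big)\,\cN(0,\sigma^2I_d)(dz).
\end{equation}
As $g$ depends only on direction, the average of $G^\sigma_{V,t}$ over uniformly distributed $V$ is $\cN(0,\sigma^2I_d)$.
Moreover,
\[
G^\sigma_{V,t}\{\ip zu\ge0\}=(1-t)/2+t\,\varphi_V(u),
\]
where $\varphi_V$ is continuous on the unit sphere and does not depend on $\sigma$.
Its minimum $\varphi_*$ does not depend on $V$. We have $\varphi_*\le\varphi_V(Vv_j)=1/(r+1)$, with equality if $r=d$.

\begin{proof}[Proof of Theorem \ref{theo:exist}]
\emph{Positive statements.}
Honesty follows from Theorem~\ref{theo:over} and Lemma~\ref{lem:flat}. In all three cases the laws of the stretches belong to $\Pint$.

Let $P$ and $Q$ be the laws of neighbouring stretches, labelled so that $K_\beta(P)\not\subseteq K_\beta(Q)$.
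There is a point $x\notin K_\beta(Q)$ that is the centre of a closed ball in $K_\beta(P)$.
A halfspace with $x$ on its boundary contains half of the open ball, together with a disjoint halfspace that meets $K_\beta(P)$.
Since $P$ has a positive density, the masses of these half balls are bounded away from zero. Hence $D(x,P)>\beta>D(x,Q)$.

Every change is thus an $(\ell,\Xi)$-jump with fixed $\Xi>0$ and with $\ell$ a small fixed fraction of $n$.
By Theorem~\ref{theo:under} with $\eta=1/n$, all changes are detected with probability tending to one. This holds for MDS and, if $\beta<1/(2d)$, for MDS$^+$.
The argument for Theorem~\ref{theo:cons}(a) gives $\Pp(\hat S=S)\ge1-\alpha-o(1)$.

\emph{Negative statements.}
Example~\ref{ex:cross} covers $\Pall$.
For $\Pac$ and $\beta\ge1/(d+1)$, use \eqref{eq:tilt} with $r=d$ and with $t$ determined by $(1-t)/2+t/(d+1)=\beta$.
The origin then has depth $\beta$.
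Every $x\ne0$ has $\ip x{Vv_j}>0$ for some $j$. The halfspace $\{\ip{z-x}{Vv_j}\ge0\}$ misses the tip of the $j$-th cone, so its mass is below $\beta$.
Hence $K_\beta(G^\sigma_{V,t})=\{0\}$ for all $V$ and $\sigma$.

Put $P_i=G^{\sigma_i}_{V_i,t}$ with independent uniform $V_i$.
Given the $V_i$ we have $S=1$, while unconditionally the data are independent $\cN(0,\sigma_i^2I_d)$ vectors.
Thus $\Pp(\cR\ne\emptyset)\le\alpha$ for these Gaussian data. Taking $\alpha<1/2$ shows that the class is not segmentable.

Finally, let $\beta>1/(d+1)$ and let $P_1,\dots,P_n\in\Pac$ be arbitrary.
Draw independent $Y_{i0},\dots,Y_{id}\sim P_i$, and let $P_i^\epsilon$ be the equal mixture of the uniform laws on the balls of radius $\epsilon$ around these points.
Almost surely the points span a simplex, with barycentric coordinates $\lambda_0,\dots,\lambda_d$.
The halfspaces $\{\lambda_j\ge1/(d+1)\}$ cover $\R^d$, and for small $\epsilon$ each has $P_i^\epsilon$-mass $1/(d+1)<\beta$.
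With probability tending to one as $\epsilon\to0$, all regions $K_\beta(P_i^\epsilon)$ are therefore empty, and $S=1$.
After averaging over the $Y_{ij}$, the data are independent, and the $i$-th law is $P_i$ convolved with the uniform law on the ball of radius $\epsilon$.
This converges to $P_i$ in total variation, so $\Pp(\cR\ne\emptyset)\le\alpha$ under $P_1,\dots,P_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:lower}(a)]
Let $P_0$ be the centred spherical Gaussian law whose region is the unit ball.
Choose $x$ with $0<|x|<1$ and $D(x,P_0)\ge\beta+\Xi$, and put $H=\{\ip{z-x}x\ge0\}$.
Let $U$ be uniform on the centred ball of radius $|x|$. With $\Phi$ the standard normal distribution function, put
\[
Q_0=(1-\kappa)U+\kappa\,\cN(0,b^2I_d),\qquad\kappa=\beta/\Phi(-1/b).
\]
For large $b$ this is a spherically symmetric law whose region is again the unit ball, and $q=Q_0(H)=\kappa\Phi(-|x|/b)$ lies in $(\beta,\beta+\Xi^2]$.
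Obtain $Q_1$ by rescaling $Q_0$ on $H$ and on its complement so that $Q_1(H)=\beta-\Xi$.
Its total variation distance from $Q_0$ is at most $\Xi+\Xi^2<1/6$. Points near $0$ thus keep depth above $1/3$, and $Q_1\in\Pint$.

Under the null sequence, stretches of length $\ell$ from $P_0$ and $Q_0$ alternate, so $S=1$.
There are $N=\lfloor n/(2\ell)\rfloor$ complete $Q_0$-stretches. Replacing $Q_0$ by $Q_1$ on the $j$-th of them creates an $(\ell,\Xi)$-jump.
Under the null, the likelihood ratios $L_1,\dots,L_N$ of these alternatives are i.i.d.\ with mean one.
For at least one alternative,
\[
\Pp(\cR\ne\emptyset)\le\alpha+\E\Big|\frac1N\sum_jL_j-1\Big|\le\alpha+\sqrt y+2y,\qquad y=N^{-a}\,\E L_1^{1+a},
\]
for every $a\in(0,1]$. The second inequality follows by treating $L_j\ind\{L_j\le N\}$ with its variance and $L_j\ind\{L_j>N\}$ with its mean.

The likelihood ratio of one observation is $1+X$, where $\E X=0$, $|X|\le C\Xi/\beta$ and
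\[
\E X^2=\frac{(q-\beta+\Xi)^2}{q(1-q)}\le\frac{(1+\Xi)^2\,\Xi^2}{\beta(1-\beta)}\le\frac{2\,\Xi^2}\beta .
\]
If $\ell\,\Xi^2\le(\beta/4)\log(n/\ell)$, then $a=1$ gives $y\le4(\ell/n)^{1/2}$.
If $\Xi=o(\beta)$, Taylor expansion gives
\[
\log\E L_1^{1+a}\le(1+o(1))\,a(1+a)\,\frac{\ell\,\Xi^2}{2\beta(1-\beta)} .
\]
Under the stated condition, a small fixed $a$ yields $y\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:lower}(b) and (c)]
Both parts concern laws of the form
\[
P=(1-\kappa)U+\kappa\,\cN(0,\sigma_1^2I_d),\qquad Q=(1-\kappa)U+\kappa\,\cN(0,\sigma_2^2I_d),
\]
where $U$ is uniform on a centred ball of radius $\rho\le1$, to be chosen in Step~2. These laws belong to $\Pint$.

\emph{Step 1: parameters.}
In (c), take $\kappa=1$, $(\sigma_1,\sigma_2)=(1,\sigma)$ and $r=\lfloor1/\beta\rfloor$. We may assume $r\le d$, since otherwise the bound is trivial for large $C_\beta$.

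In (b), take $\kappa=2\beta+4\Xi\le3\beta$, $r=2$, $\sigma_2=1$ and $\sigma_1$ large.
For $|x|=\sqrt{\sigma_1}$ and $H=\{\ip{z-x}x\ge0\}$ we then have
\[
D(x,P)\ge\kappa\,\Phi(-\sigma_1^{-1/2})\ge\beta+\Xi,\qquad Q(H)\le\Phi(-\sqrt{\sigma_1})\le\beta-\Xi .
\]
So $\tau$ is an $(\ell,\Xi)$-jump.

For small $\epsilon>0$ put $\gamma=\epsilon/(2d+2)$, and define $t$ by
\begin{equation}\label{eq:t}
(1-\epsilon)\,\kappa\,\big((1-t)/2+t\varphi_*\big)=\beta-\gamma .
\end{equation}
At $\epsilon=0$ the solution is $t=(\kappa/2-\beta)/(\kappa(1/2-\varphi_*))>0$.
In (c) it is below $1$, because $\varphi_*\le1/(r+1)<\beta$.
In (b) it is at most $6\Xi/(\beta+2\Xi)$, which is below $\min\{1,6\Xi/\beta\}$.
These strict inequalities persist for small $\epsilon$. In (b), fix such an $\epsilon$ with $\epsilon\le\Xi^2/(2\beta d)$.

\emph{Step 2: a common region.}
Fix $V$. The function $\varphi_V$ is invariant under the symmetries of the simplex acting on the range of $V$, and under the sign change on the orthogonal complement.
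Averaging a minimizer over the finite group they generate gives $0$.
By Carath\'eodory's theorem, repeating vectors if necessary, $0=\sum_{j=0}^d\lambda_ju_j$ with all $\lambda_j>0$ and all $u_j$ minimizers.
Perturb $u_1,\dots,u_d$ slightly to make them linearly independent, recompute $u_0$ from this equation, and normalize.
We obtain unit vectors with $\varphi_V(u_j)\le\varphi_*+\gamma/2$ for which
\[
T=\{z:\ip z{u_j}\le\rho,\ j=0,\dots,d\}
\]
is a simplex. It contains the support of $U$, and its diameter is proportional to $\rho$.
Choose $\rho$ so small that every slab of width $\operatorname{diam}T$ has mass at most $\gamma$ under $G^{\sigma_1}_{V,t}$ and $G^{\sigma_2}_{V,t}$. This is possible because $g$ is bounded.

Let $W$ be uniform on the vertices of $T$, and put
\[
P_V=(1-\kappa)U+\kappa\,G^{\sigma_1}_{V,t},\qquad P'_V=(1-\epsilon)P_V+\epsilon W .
\]
Define $Q_V$ and $Q_V'$ in the same way with $\sigma_2$.
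A point $y\notin T$ lies in a halfspace $\{\ip{z-y}{u_j}\ge0\}$ that misses $T$. By \eqref{eq:t}, this halfspace has $P_V'$-mass at most $\beta-\gamma/2$.
A halfspace that meets $T$ contains a vertex, which has mass $2\gamma$. Up to a slab of width $\operatorname{diam}T$, it also contains a halfspace with $0$ on its boundary.
Its $P'_V$-mass is therefore at least $(\beta-\gamma)-\gamma+2\gamma=\beta$.
The same holds for $Q'_V$, and so
\[
K_\beta(P'_V)=K_\beta(Q'_V)=T .
\]

Now apply one uniformly random orthogonal map to this construction, so that $V$ is uniformly distributed.
On $(\tau-\ell,\tau+\ell]$, replace $P$ and $Q$ by $P_V'$ and $Q_V'$. Leave the other laws unchanged.
All laws are in $\Pint$ and $\vartheta$ is constant on this interval. By honesty, a subinterval of it is reported with probability at most $\alpha$. Hence
\begin{equation}\label{eq:pi}
\pi_\ell\le\alpha+2\ell\epsilon+d_{\mathrm{TV}}\big(\E_V[P_V^{\otimes\ell}\otimes Q_V^{\otimes\ell}],\ P^{\otimes\ell}\otimes Q^{\otimes\ell}\big).
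\end{equation}

\emph{Step 3: the perturbation is hard to detect.}
We use the following consequence of the Hermite expansion \citep[Chapter~4]{janson1997}.
Let $X,X'$ be jointly Gaussian standard vectors with cross-covariance matrix $\Sigma$, and let $g$ be orthogonal to the affine functions. Then $|\E g(X)g(X')|\le\|\Sigma\|_{\mathrm{op}}^2\|g\|^2$, where $\|g\|^2=\E g(X)^2$.

The distance in \eqref{eq:pi} can only increase if we reveal which observations come from $U$.
The likelihood ratio of one observation is then $1$ or $1+tg(V^\top z)$.
With $V'$ an independent copy of $V$, the $\chi^2$-divergence of the mixture satisfies
\[
1+\chi^2\le\E\big(1+\kappa t^2\|g\|^2\,\|V^\top V'\|_F^2\big)^{2\ell}\le\E\exp(\Lambda\zeta^2),\qquad\Lambda=2\ell\kappa t^2r^2\|g\|^2 .
\]
Here $\zeta$ is a coordinate of a uniform unit vector in $\R^d$. The last step uses Jensen's inequality over the $r^2$ entries of $V^\top V'$, each of which is distributed as $\zeta$.

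The even moments of $\zeta$ are at most those of $\cN(0,1/d)$.
For $\Lambda\le d/4$ we therefore get $\chi^2\le(1-2\Lambda/d)^{-1/2}-1\le2\Lambda/d$.
So the distance in \eqref{eq:pi} is at most $2\sqrt{\Lambda/d}$ for every $\Lambda$.

The norm $\|g\|$ depends only on $r$.
In (c) we have $\Lambda\le C_\beta\ell$, and we let $\epsilon\to0$.
In (b) we have $\Lambda\le C\ell\,\Xi^2/\beta$ and $2\ell\epsilon\le\ell\,\Xi^2/(\beta d)$. Since the claim is trivial when $\ell\,\Xi^2>\beta d$, it follows from \eqref{eq:pi}.
\end{proof}

\end{document}
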